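# CORAL: Output Correlation Alone Suffices for Bi-Fidelity Convex Optimization Under Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cheap simulator reduces the cost of estimating a mean whenever its output is well correlated with that of the expensive one, however biased it may be. Guarantees for gradient-based bi-fidelity optimization need more, namely similar gradients or similar curvature. We show that output correlation is enough for convex problems, and we determine how much it saves. Our method, CORAL (CORrelation ALone), treats the low-fidelity model as a black box that may be biased, nonconvex and discontinuous. The correlation $\rho$ needs to hold only near the unknown optimum. With $d$ design variables, output variance $s^2$ and evaluation costs $C_H$ and $C_L$, the minimax cost of reaching a small error $\varepsilon$ is, up to logarithms,

$$\frac{d\,s^2}{\varepsilon^2}\,\min\big\{C_H,\ (1-\rho^2)\,C_H+d\,C_L\big\}.$$

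CORAL attains this cost in polynomial time. The lower bound holds even for smooth, strongly convex low-fidelity models with exact gradients. We also determine the high-fidelity cost when correlation is confined to an arbitrarily small neighborhood of the optimum, and prove that exploiting it can then take exponentially many low-fidelity evaluations.

## 1. Introduction

Optimization under uncertainty runs an expensive simulator at many designs and many random inputs. A cheaper simulator is often available, and one must decide whether to use it.

For estimation at a single design, the rule is known. Multi-fidelity Monte Carlo reaches error $\varepsilon$ at a cost of order $(s^2/\varepsilon^2)\big((1-\rho^2)C_H+C_L\big)$, where $\rho$ is the correlation between the two outputs [2, 3, 4]. The cheap model does not have to be accurate in any other sense.

For optimization, Dixon, Bomarito, Warner and Gorodetsky [1] identify two things that a low-fidelity model can supply: curvature in the design space and correlation in the random space. Their method, BISTRO, uses the first far from the solution and the second close to it. They describe correlation as a relation between outputs, but their criterion for a useful model involves the variance of a *gradient* estimator.

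These two notions differ. Add to a simulator a ripple $\tau\sin(x_1/w+\phi)$ with uniform random phase $\phi$. The output discrepancy has variance $\tau^2/2$, while the gradient discrepancy has variance $\tau^2/(2w^2)$, which can be arbitrarily large. Many cheap models have no gradients at all.

We ask whether the saving $1-\rho^2$ carries over to optimization with no further link between the models. Neither obvious approach achieves it. High-fidelity gradients alone need order $ds^2/\varepsilon^2$ evaluations. Variance-reduced values alone need at least order $d^2(1-\rho^2)s^2/\varepsilon^2$. We show that high-fidelity gradients combined with low-fidelity values give $d(1-\rho^2)s^2/\varepsilon^2$.

The contributions are as follows.

- A polynomial-time method obtains the full variance reduction from output correlation near the optimum. It needs no low-fidelity gradients, no bound on the bias and no prior knowledge of the control variate weights (Theorem 5.1).
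- Matching lower bounds give the minimax total cost and a sharp rule for selecting a low-fidelity model (Theorem 5.2 and Corollary 5.3).
- Correlation in an arbitrarily small neighborhood of the optimum already gives the high-fidelity saving, but at an unavoidable exponential low-fidelity cost (Theorems 5.4 and 5.5).

Section 2 fixes the setting, and Section 3 reviews earlier work. Section 4 describes the algorithm, Section 5 states the theorems, and Section 6 gives examples. Proofs are in the appendices.

## 2. Background

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

### 2.1 Optimization under uncertainty

We minimize $R(x)=\mathbb E J_H(x,\xi)$ over a convex body $X\subset\mathbb R^d$. Let $x_\star$ be a minimizer and $R_\star=R(x_\star)$. A design is *$\varepsilon$-optimal* if $R(x)\le R_\star+\varepsilon$.

The body has a membership oracle, contains the unit ball and lies in a ball of radius $\mathrm{poly}(d)$. This is only a normalization, since our assumptions are affine invariant.

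**Assumption 2.1.** Each $J_H(\cdot,\xi)$ is convex on $X$. A high-fidelity evaluation returns $J_H(x,\xi)$ and a subgradient $\nabla J_H(x,\xi)$. For all $x,y,y'\in X$ and all $\xi$,
$$|J_H(x,\xi)|\le B,\qquad |\langle\nabla J_H(x,\xi),y-y'\rangle|\le B .$$

A low-fidelity evaluation returns a square-integrable vector $J_L(x,\xi)\in\mathbb R^m$. Its entries may be several outputs of one simulator or the outputs of an ensemble. All functions are jointly measurable.

An algorithm may draw independent samples of $\xi$ and reuse them, and it learns about a sample only through evaluations. Its budgets of evaluations are $N_H$ and $N_L$, with unit costs $C_H\ge C_L>0$.

### 2.2 Multi-fidelity uncertainty quantification

The variance left by the best linear control variate at design $x$ is
$$V(x)=\min_{a\in\mathbb R,\ \alpha\in\mathbb R^m}\mathbb E\big(J_H(x,\xi)-a-\alpha^\top J_L(x,\xi)\big)^2=\big(1-\rho(x)^2\big)\operatorname{Var}J_H(x,\xi),$$
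where $\rho(x)$ is the multiple correlation coefficient. The next assumption is our only link between the models.

**Assumption 2.2.** For known $h>0$ and $0<\tau\le s\le B$, every $h$-optimal design satisfies
$$\operatorname{Var}J_H(x,\xi)\le s^2,\qquad V(x)\le\tau^2 .$$

The optimal $a$ and $\alpha$ are unknown and may vary arbitrarily with $x$. At a fixed design, they can be fitted by least squares on $n_1$ pilot samples. Let $\tilde J(x,\xi)$ be the fitted prediction, clipped to $[-B,B]$. The distribution-free bound for truncated least squares [25, Theorem 11.3] gives
$$\mathbb E\big(J_H(x,\xi)-\tilde J(x,\xi)\big)^2\le 8V(x)+CB^2\,\frac{(m+1)(1+\log n_1)}{n_1},\tag{2.1}$$
where the expectation covers the pilot and a fresh $\xi$.

### 2.3 Log-concave distributions

We use two results of Lovász and Vempala. First, let $Y$ be a real log-concave variable with mean $0$ and variance $1$. Its density is at most $1$, and [26, Lemmas 5.4, 5.5 and 5.7]
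$$\mathbb P(Y\ge0)\ge 1/e,\qquad \mathbb P(|Y|>t)\le e^{1-t}.\tag{2.2}$$

Second, let $K$ be a convex body of diameter $D$ that contains a known ball of radius $r_0$. Let $\Phi$ be convex, with oscillation at most $W$ on $K$. The density proportional to $e^{-\Phi}$ on $K$ can be sampled to total variation error $\delta$ using
$$\mathrm{poly}\big(d,\ \log(D/r_0),\ \log(2+W),\ \log(1/\delta)\big)\tag{2.3}$$
membership queries, evaluations of $\Phi$ and arithmetic operations [26, 27].

## 3. Related Work

Table 1 groups earlier methods by the relation between the models that they exploit.

*Table 1. Sources of savings in multi-fidelity optimization.*

| Methods | Relation exploited | Uses high-fidelity gradients | Needs low-fidelity gradients |
|---|---|---|---|
| Multilevel and mixed-fidelity gradient methods [5–9] | Close or correlated gradients | yes | yes |
| Proxy methods [10, 11] | Similar Hessians | yes | yes |
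| BISTRO [1] | Curvature and correlated gradients | yes | yes |
| Derivative-free methods [2, 12, 13] | Correlated outputs | no | no |
| **CORAL** | Correlated outputs near the optimum | yes | no |

The derivative-free methods are closest in their hypotheses. Noisy value-only convex optimization has a lower bound quadratic in $d$ [14], so that route cannot give our high-fidelity count.

The closest technique is due to Feldman, Guzmán and Vempala [15]. In a single-fidelity setting, they control the gradients of bounded convex functions at a centroid, using the norm of the inertial ellipsoid. We use a similar norm to compare a high-fidelity subgradient with the values of a different model.

Several other ingredients come from earlier work.

- Cutting at sampled centroids is from Bertsimas and Vempala [16], and exponential weights on a convex body are studied in [17, 18].
- Regression gradients are standard [19], as are defensive importance-sampling mixtures [20].
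- Theorem 5.4 adapts Cover's universal portfolio [21].
- The lower bounds use hypercube constructions as in [22] and the treatment of adaptive measurements in [23, 24].

To our knowledge, the cost formula, the estimator of Lemma 4.1 and the guarantees from local output correlation are new.

## 4. CORAL - Algorithm

CORAL has two phases. The first uses only the high-fidelity model. It builds a convex trust region on which $R$ is nearly flat. The second searches that region with a variance-reduced gradient estimator.

Assume for now that $B\varepsilon\le\tau^2$. Let $A$ be a large absolute integer, and let $C_0$ be the constant of Lemma 4.1. Set
$$\ell=\log\frac{3B}{\varepsilon},\qquad \Lambda=\lceil d\ell\rceil,\qquad r=408A\Lambda,\qquad T=r^2\Lambda,\qquad \kappa=\max\big\{\varepsilon,\ \min\{h,\tau/r^2\}\big\},$$
$$n=\Big\lceil\frac{4C_0\tau^2}{r^2\varepsilon^2}\Big\rceil,\qquad \sigma^2=nr^2\varepsilon^2,\qquad \eta=\frac{\varepsilon}{\sigma^2},\qquad M=\Big\lceil\frac{s^2}{\tau^2}\Big\rceil .$$

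**Algorithm 1 (CORAL).**

1. Build the trust region $K$ of Section 4.1. If $\kappa=\varepsilon$, return its known point $\hat x$.
2. Let $q_1$ be the uniform density on $K$.
3. For $t=1,\dots,T$:
   - Build a frame for $q_t$, with center $x_t$ and norm $\|\cdot\|$, and calibrate on it (Section 4.2). Let $G_1,G_2,\dots$ be fresh calls to the estimator (4.1).
   - With probability $A/r^2$, **cut**. Let $\hat G$ be the mean of $r^2n$ calls. If $\|\hat G\|\ge r\varepsilon$, set $\varphi_t(y)=\langle\hat G,y-x_t\rangle_+/\|\hat G\|$. Otherwise set $\varphi_t=0$.
   - With the remaining probability, **tilt**. Accumulate $\theta=\eta(G_1+G_2+\cdots)$ until $\|\theta\|>4/r$ or $n$ calls have been made. Set $\varphi_t(y)=\langle\theta,y-x_t\rangle$.
   - Set $q_{t+1}\propto q_t\,e^{-\varphi_t}$.
4. Return $x_t$ for a uniformly random $t\le T$.

Each $q_t$ is log-concave. Tilts average out noise, while occasional cuts make progress where the gradient is large. Together they keep the number of rounds polynomial in $d$ and $\ell$. This matters because every new frame costs high-fidelity evaluations.

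### 4.1 Trust-Region Phase

Let $F(x)$ be the average of $J_H(x,\xi_j)-J_H(0,\xi_j)$ over $\lceil Cd\ell B^2/\kappa^2\rceil$ fixed samples. Find $\hat x\in X$ with $F(\hat x)\le\min_XF+\kappa/10$ by the ellipsoid method [28], and set
$$K=\{x\in X:\ F(x)\le F(\hat x)+\kappa/2\}.$$
With high probability, $K$ contains $x_\star$ and consists of $\kappa$-optimal designs (Lemma A.1).

### 4.2 Correlation Phase

Let $q$ be log-concave on $K$, with mean $\bar x$ and covariance $\Sigma$. A *frame* for $q$ consists of a center $x\in K$, a matrix $S$, and points $y_1,\dots,y_P\in K$, where $P=\lceil C(d+\log r)\rceil\le r$. Writing $\|a\|=(a^\top Sa)^{1/2}$, we require:

- **(F1)** $(x-\bar x)^\top\Sigma^{-1}(x-\bar x)\le r^{-2}$ and $\Sigma\preceq S\preceq4\Sigma$.
- **(F2)** For every $a\in\mathbb R^d$, at least $P/8$ indices satisfy $\langle a,y_i-x\rangle\ge\|a\|/40$, and all indices satisfy $|\langle a,y_i-x\rangle|\le r\|a\|$.

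Frames are built by sampling from $q$ (Lemma A.3). At each of the $P+1$ points we fit $\tilde J$ on a fresh pilot of size
$$n_1=\big\lceil C(m+1)(B/\tau)^2\log\big((m+2)B/\tau\big)\big\rceil .$$
By (2.1), $\mathbb E(J_H-\tilde J)^2\le9\tau^2$ at these points.

One call to the estimator has three steps.

1. Draw $\xi_1,\dots,\xi_M$. For each $j$, fit $\langle v_j,y_i-x\rangle$ to $\tilde J(y_i,\xi_j)-\tilde J(x,\xi_j)$ by least squares over $i$. Let $\beta_j$ be the root-mean-square misfit. Let $\bar v$ and $\bar\beta$ be the averages over $j$.
2. Choose an index $I$ with probabilities $p_j=\frac1{2M}+\frac{\beta_j}{2M\bar\beta}$, or uniformly if $\bar\beta=0$.
3. Make one high-fidelity evaluation and return
$$G=\bar v+\frac{\nabla J_H(x,\xi_I)-v_I}{Mp_I}.\tag{4.1}$$

Convexity is what makes this work. Because $R$ is nearly flat on $K$, most samples of $J_H$ are nearly affine on the frame, so their slopes can be read from values. The exceptional samples show up through a large misfit $\beta_j$ and are selected more often.

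**Lemma 4.1 (From outputs to gradients).** *Suppose that $\kappa>\varepsilon$ and that all points of $K$ are $\kappa$-optimal. Fix a frame and let $\mu=\mathbb E\nabla J_H(x,\xi)$. Given the pilot, the calls $G$ are independent with mean $\mu$. For an absolute constant $C_0\ge1$ that does not depend on $A$,*
$$\|G\|\le C_0B,\qquad \mathbb E\|G\|^2\le C_0\tau^2,$$
*where the expectation includes the pilot.*

*Proof.* See Appendix B.

## 5. Theoretical Results

### 5.1 Cost of CORAL

**Theorem 5.1 (Correlation alone suffices).** *Let Assumptions 2.1 and 2.2 hold, and let $0<\varepsilon\le B$. With its parameters adjusted as in Appendix C, CORAL returns an $\varepsilon$-optimal design with probability at least $3/4$ using*
$$N_H\le C\,\frac{d\,\ell\,\tau^2}{\varepsilon^2}+N_0,\qquad N_L\le C\,\frac{d^2\ell^2s^2}{\varepsilon^2}+N_0,\qquad N_0=\frac{B^2}{\min\{h,\tau\}^2}\,\mathrm{poly}(d,m,\ell).$$
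*It uses $\mathrm{poly}(d,m,B/\varepsilon)$ arithmetic operations.*

*Proof.* See Appendix C.

The overhead $N_0$ depends on $\varepsilon$ only through logarithms. Ignoring the low-fidelity model corresponds to $m=0$ and $\tau=s$, and then no low-fidelity evaluations are made.

### 5.2 Optimality and Model Selection

An algorithm *succeeds* if it returns an $\varepsilon$-optimal design with probability at least $3/4$ on every problem satisfying Assumptions 2.1 and 2.2. In the lower bounds, $m\ge1$.

**Theorem 5.2 (Lower bounds).** *Let $\varepsilon\le\tau/20$ and $B\ge2\tau$. Every successful algorithm satisfies the following.*

*(a) $N_H\ge c\,d\tau^2/\varepsilon^2$.*

*(b) If $B\ge Cs\sqrt{d+\log(s/\varepsilon)}$, then $dN_H+N_L\ge c\,d^2s^2/\varepsilon^2$. This remains true if each $J_L(\cdot,\xi)$ is smooth and strongly convex and each low-fidelity evaluation also returns its gradient.*

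*Proof.* See Appendix D.

**Corollary 5.3 (Minimax cost).** *Assume the conditions of Theorem 5.2(b), and let $\varepsilon$ be small enough that $N_0\le d\tau^2/\varepsilon^2$. The least total budget of a successful algorithm lies between $c\,\mathcal C$ and $C\ell^2\,\mathcal C$, where*
$$\mathcal C=\frac d{\varepsilon^2}\,\min\big\{C_Hs^2,\ C_H\tau^2+d\,C_Ls^2\big\}.$$

*Proof.* For the upper bound, apply Theorem 5.1 with or without the low-fidelity model, whichever is cheaper.

A total budget $Q$ allows at most $Q/C_H$ and $Q/C_L$ evaluations of the two kinds. Theorem 5.2(a) gives $Q\ge cC_Hd\tau^2/\varepsilon^2$. Theorem 5.2(b) gives $Q\ge c\min\{C_H,dC_L\}\,ds^2/\varepsilon^2$. Averaging these two inequalities proves the lower bound. ∎

Write $\tau^2=(1-\rho^2)s^2$. Up to logarithms, a correlated model gives a large worst-case saving exactly when
$$1-\rho^2\ll1\qquad\text{and}\qquad d\,C_L\ll C_H .$$
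This is the counterpart, for outputs and for all algorithms, of the gradient-variance criterion in [1]. It differs from the estimation rule by the factor $d$ on $C_L$. By Theorem 5.2(b), low-fidelity gradients do not remove that factor.

### 5.3 Correlation at the Optimum

The overhead in Theorem 5.1 grows like $h^{-2}$ as the correlated region shrinks. With unlimited low-fidelity access, the dependence on $h$ becomes logarithmic. Unlimited access means that the algorithm sees the whole function $J_L(\cdot,\xi)$ for each sample and can compute expectations involving $J_L$.

**Theorem 5.4 (Arbitrarily local correlation).** *Let Assumptions 2.1 and 2.2 hold, and let $0<\varepsilon\le B$ and $0<\delta<1/2$. With unlimited low-fidelity access, an $\varepsilon$-optimal design can be found with probability at least $1-2\delta$ using*
$$N_H\le C\Big(\frac{\tau^2}{\varepsilon^2}+\frac B\varepsilon\Big)\Big((d+m)\log\frac{2B}{\min\{h,\varepsilon\}}+\log\frac1\delta\Big).$$

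*Proof.* See Appendix E.

This bound has no overhead $N_0$. Its first term is necessary by Theorem 5.2(a). The next result shows that the second term is also necessary, and that the method cannot be made efficient.

**Theorem 5.5 (Limits of local correlation).** *Every successful algorithm satisfies the following.*

*(a) If $h\le\tau^2/B$ and $\varepsilon\le B/20$, then $N_H\ge c\,dB/\varepsilon$, even with unlimited low-fidelity access.*

*(b) Assume the conditions of Theorem 5.2(b), with $d\ge30$ and $h\le5\varepsilon$. Then $N_L+1>e^{d/16}$ or $N_H\ge c\,ds^2/\varepsilon^2$. This holds even if the correlation is perfect at all $h$-optimal designs.*

*Proof.* See Appendix D.

## 6. Examples

**Noisy solvers.** The rippled model of Section 1 has $V\le\tau^2/2$ for every wavelength $w$. Theorem 5.1 therefore applies uniformly in $w$, while the variance of the multilevel gradient estimator diverges as $w\to0$.

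**Conditional value at risk.** By [29], minimizing CVaR at tail level $\alpha$ amounts to minimizing the mean of $u+(J_H(x,\xi)-u)_+/\alpha$ over $(x,u)\in X\times[-B,B]$. This integrand satisfies Assumption 2.1 with bound $CB/\alpha$. Our theorems apply without smoothing or density assumptions. The entries of $J_L$ can be hinge functions of one low-fidelity output at several thresholds.

**Gradient correlation.** Neither kind of correlation implies the other. In the quadratic example of [1], the gradient noises are perfectly correlated, but the outputs are uncorrelated at some designs.

## 7. Conclusion

For convex optimization, output correlation near the optimum gives the same high-fidelity saving as it does for estimation. No agreement in bias, gradients or curvature is needed. The price is an extra factor $d$ on the low-fidelity side, and that factor is unavoidable.

The results are worst-case statements, and they require convexity of each high-fidelity sample. The constants and the polynomial in $N_0$ are large, and we report no experiments. Reducing this overhead and obtaining faster rates under strong convexity remain open.

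## Appendix A - Trust Region and Frames

**Lemma A.1.** *With probability at least $49/50$, $K$ contains $x_\star$ and all its points are $\kappa$-optimal. It always contains $\hat x+\frac{\kappa}{2B}(X-\hat x)$.*

*Proof.* Each summand of $F$ is bounded by $B$. It is also $B$-Lipschitz in the norm with unit ball $X-X$. In that norm, $X$ has a $\kappa/(40B)$-net of size at most $(120B/\kappa)^d$.

Apply Hoeffding's inequality on the net at accuracy $\kappa/20$. With probability at least $49/50$, this gives $|F-(R-R(0))|\le\kappa/10$ on all of $X$.

On this event, $F(x_\star)\le F(\hat x)+\kappa/5$, so $x_\star\in K$. For $y\in K$,
$$R(y)-R_\star\le F(y)-F(x_\star)+\kappa/5\le\kappa/2+\kappa/10+\kappa/5<\kappa .$$
The last claim follows from the Lipschitz bound. ∎

**Lemma A.2.** *Under (F1), the following hold for every $a\in\mathbb R^d$ and every distribution $\nu$:*
$$q\big(\langle a,y-x\rangle\ge\|a\|/40\big)\ge1/4,\tag{A.1}$$
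$$\log\mathbb E_q\,e^{-\langle a,y-x\rangle}\le\|a\|/r+2e\|a\|^2\quad\text{if }\|a\|\le1/2,\tag{A.2}$$
$$\mathbb E_\nu|\langle a,y-x\rangle|\le\big(2\,\mathrm{KL}(\nu\|q)+3\big)\|a\|.\tag{A.3}$$

*Proof.* Take $a\ne0$, and let $\lambda=(a^\top\Sigma a)^{1/2}\in[\|a\|/2,\|a\|]$. Under $q$, the variable $Y=\langle a,y-\bar x\rangle/\lambda$ is log-concave with mean $0$ and variance $1$. Also $|\langle a,x-\bar x\rangle|\le\lambda/r\le\lambda/20$.

By (2.2) and the density bound, $\mathbb P(Y\ge1/10)\ge1/e-1/10>1/4$. This proves (A.1).

The tail bound gives $\mathbb E|Y|^k\le e\,k!$. Hence $\mathbb Ee^{-\lambda Y}\le1+2e\lambda^2$ for $\lambda\le1/2$, which proves (A.2).

The same moment bound gives $\mathbb Ee^{|Y|/2}\le1+e<4$. The Donsker–Varadhan inequality then gives $\mathbb E_\nu|Y|\le2\,\mathrm{KL}(\nu\|q)+2\log4$, which proves (A.3). ∎

**Lemma A.3.** *If the earlier frames were valid, a frame for $q_t$ can be built with probability at least $1-r^{-3}$. The construction uses $\mathrm{poly}(d,\ell)$ evaluations of $F$ and other operations.*

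*Proof.* First suppose that exact samples from $q_t$ are available. Let $x$ be the mean of $\mathrm{poly}(r)$ samples, and let $S$ be twice their covariance. The moment bounds above and Chebyshev's inequality give (F1), except with probability $r^{-4}$.

Draw $y_1,\dots,y_P$ afresh. Halfspaces have VC dimension $d+1$. Except with probability $r^{-4}$, the empirical mass of every halfspace is therefore within $1/8$ of its true mass. With (A.1), this gives the first part of (F2).

By (2.2), all coordinates of all the vectors $\Sigma^{-1/2}(y_i-\bar x)$ are at most $\sqrt r/2$ in absolute value, except with probability $Pd\,e^{1-\sqrt r/2}\le r^{-4}$. Since $d\le r$, this gives the second part of (F2).

Approximate samples with total variation error $1/\mathrm{poly}(r)$ add at most $r^{-4}$ to the failure probability. To apply (2.3), note that Lemma A.1 supplies the inner ball. It remains to bound the oscillation $W_t$ of $\sum_{i<t}\varphi_i$ on $K$.

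For $y_0\in K$, the uniform law on $(y_0+K)/2$ has divergence at most $d+W_t$ from $q_t$. Applying (A.3) to two choices of $y_0$ shows that $\langle a,\cdot\rangle$ oscillates on $K$ by at most $4(2d+2W_t+3)\|a\|$.

The slope defining $\varphi_t$ has norm at most $1$. This is immediate for cuts and is shown for tilts in Appendix C. Thus $W_{t+1}\le9W_t+20d$, and $\log(2+W_t)\le CT$. ∎

## Appendix B - Proof of Lemma 4.1

Write $g_j=\nabla J_H(x,\xi_j)$. Averaging (4.1) over $I$ gives $\frac1M\sum_jg_j$. So $G$ has mean $\mu$ for every pilot.

On $\mathbb R^P$, use the norm $|z|^2=\frac1P\sum_iz_i^2$. Define $(Ua)_i=\langle a,y_i-x\rangle$. By (F2), for every $a$ and every vector $b$ with nonnegative entries,
$$\|a\|\le40\sqrt8\,|Ua+b|\le120\,|Ua+b|.\tag{B.1}$$
In particular $U$ is injective, so the least-squares slope is a linear function of the data.

Define vectors $H_j$ and $z_j$ by
$$(H_j)_i=J_H(y_i,\xi_j)-J_H(x,\xi_j),\qquad (z_j)_i=\tilde J(y_i,\xi_j)-\tilde J(x,\xi_j).$$
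Put $e_j=z_j-H_j$ and $b_j=H_j-Ug_j$. Calibration gives $\mathbb E|e_j|^2\le36\tau^2$, and convexity gives $b_j\ge0$.

**The misfit controls the gradient error.** We have
$$U(g_j-v_j)+b_j=(z_j-Uv_j)-e_j .$$
Applying (B.1),
$$\|g_j-v_j\|\le120\,(\beta_j+|e_j|).\tag{B.2}$$

**The average misfit is small.** The vector $\mu$ is a subgradient of $R$ at $x$, so $\langle\mu,y_i-x\rangle\le\kappa$ for all $i$. Then (F2) gives $\|\mu\|\le40\kappa$, and
$$\mathbb E(b_j)_i=R(y_i)-R(x)-\langle\mu,y_i-x\rangle\le41r\kappa .$$
Since $b_j\ge0$ and $\kappa\le\tau/r^2$,
$$\mathbb E|b_j|\le P^{-1/2}\sum_i\mathbb E(b_j)_i\le41r\sqrt P\,\kappa\le41\tau .$$

Let $\beta_j'$ be the distance from $H_j$ to the range of $U$. These variables are independent and identically distributed, with
$$\mathbb E\beta_j'\le\mathbb E|b_j|\le41\tau,\qquad \mathbb E\beta_j'^2\le\mathbb E|H_j|^2\le\kappa^2+4s^2\le5s^2 .$$
Their average thus has second moment at most $(41\tau)^2+5s^2/M\le C\tau^2$. Since $\beta_j\le\beta'_j+|e_j|$, we get $\mathbb E\bar\beta^2\le C\tau^2$.

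**Second moment.** Use (B.2) with the bounds $p_j\ge\beta_j/(2M\bar\beta)$ and $p_j\ge1/(2M)$:
$$\mathbb E_I\Big\|\frac{g_I-v_I}{Mp_I}\Big\|^2\le C\sum_j\frac{\beta_j^2+|e_j|^2}{M^2p_j}\le C\Big(\bar\beta^2+\frac1M\sum_j|e_j|^2\Big).$$
The right side has expectation at most $C\tau^2$.

For the other term of (4.1), linearity and (B.1) give $\|\bar v\|\le120(|\bar H|+|\bar e|)$, where bars denote averages over $j$. Here $\mathbb E|\bar H|^2\le\kappa^2+4s^2/M\le5\tau^2$ and $\mathbb E|\bar e|^2\le36\tau^2$. Hence $\mathbb E\|G\|^2\le C\tau^2$.

**Uniform bound.** We have $\|v_j\|\le120|z_j|\le240B$. Assumption 2.1 and (F2) give $\|g_j\|\le40B$. Since $Mp_j\ge1/2$, it follows that $\|G\|\le CB$. ∎

## Appendix C - Proof of Theorem 5.1

**Reductions.** If $\tau^2<B\varepsilon$, replace $\tau$ by $\sqrt{B\varepsilon}$ and $s$ by $\max\{s,\sqrt{B\varepsilon}\}$. The leading terms grow by at most $Cd^2\ell^2B/\varepsilon\le Cd^2\ell^2B^2/\tau^2$, which is absorbed in $N_0$. So assume $B\varepsilon\le\tau^2$.

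We show that the output is $A\varepsilon$-optimal. Running the algorithm with $\varepsilon/A$ then proves the theorem.

Condition on the event of Lemma A.1. If $\kappa=\varepsilon$ we are done, so assume $\kappa>\varepsilon$. Then $\tau>r^2\varepsilon$, and $4C_0\tau^2\le\sigma^2\le8C_0\tau^2$.

For the analysis, replace any failed frame by a valid one. This changes the run with probability at most $T/r^3\le1/50$.

**Potential.** Let $\nu$ be uniform on $x_\star+(\varepsilon/\kappa)(K-x_\star)$. By convexity, every point of this set is $\varepsilon$-optimal. Define
$$\Psi_t=\mathrm{KL}(\nu\|q_t)\ge0,\qquad \Delta_t=R(x_t)-R_\star .$$
Then $\Psi_1=d\log(\kappa/\varepsilon)\le\Lambda$, and
$$\Psi_{t+1}-\Psi_t=\mathbb E_\nu\varphi_t+\log\mathbb E_{q_t}e^{-\varphi_t}.\tag{C.1}$$

Fix a round, and condition on the past and on its frame. For $y$ in the support of $\nu$,
$$\langle\mu,y-x_t\rangle\le\varepsilon-\Delta_t.\tag{C.2}$$
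Call the round *flat* if $\|\mu\|\le2r\varepsilon$, and *steep* otherwise.

**A tilt.** Lemma 4.1 and the choice of parameters give
$$\eta\|G_i\|\le\tfrac14,\qquad \eta^2n\sigma^2=r^{-2},\qquad \eta n=(r^2\varepsilon)^{-1}.$$
Before the last call, the accumulated vector has norm at most $4/r$. Therefore $\|\theta\|\le1/2$, and
$$\mathbb E\|\theta\|^2\le2(4/r)^2+2\eta^2n\sigma^2=34/r^2 .$$
By (A.2), the second term of (C.1) has expectation at most $191/r^2$.

Let $n_t\le n$ be the number of calls. It is a stopping time, so $\mathbb E\theta=\eta\mu\,\mathbb En_t$. By (C.2), the first term of (C.1) has expectation at most $r^{-2}-\eta\Delta_t\,\mathbb En_t$.

In a flat round, $\eta n\|\mu\|\le2/r$. Doob's inequality gives
$$\mathbb P\Big(\max_{k\le n}\Big\|\eta\sum_{i\le k}(G_i-\mu)\Big\|>\frac2r\Big)\le\frac14,$$
so $\mathbb En_t\ge3n/4$. A tilt therefore satisfies
$$r^2\,\mathbb E(\Psi_{t+1}-\Psi_t)\le200-\frac{3\Delta_t}{4\varepsilon}\,\mathbf 1_{\rm flat}.\tag{C.3}$$

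**A cut.** Here $\mathbb E\|\hat G-\mu\|^2\le\sigma^2/(r^2n)=\varepsilon^2$. By (C.2) and (A.3),
$$\mathbb E\,\mathbb E_\nu\varphi_t\le\frac{\varepsilon+(2\Psi_t+3)\,\mathbb E\|\hat G-\mu\|}{r\varepsilon}\le\frac{2\Psi_t+4}{r}.$$

The second term of (C.1) is never positive. When $\|\hat G\|\ge r\varepsilon$, (A.1) bounds it by $-(1-e^{-1/40})/4\le-1/200$. In a steep round this happens with probability at least $1-r^{-2}\ge1/2$. A cut therefore satisfies
$$\mathbb E(\Psi_{t+1}-\Psi_t)\le\frac{2\Psi_t+4}{r}-\frac{\mathbf 1_{\rm steep}}{400}.\tag{C.4}$$

**Combining the two moves.** A cut has probability $A/r^2\le1/3$. Mixing (C.3) and (C.4) and taking full expectations gives
$$r^2\,\mathbb E(\Psi_{t+1}-\Psi_t)\le200+\frac{A(2\,\mathbb E\Psi_t+4)}{r}-\frac A{400}\,\mathbb P(\Delta_t>A\varepsilon).$$

If $\mathbb E\Psi_t\le202\Lambda$, the middle term is at most $1$, since $r=408A\Lambda$. Induction then gives $\mathbb E\Psi_t\le\Lambda+201(t-1)/r^2\le202\Lambda$ for all $t\le T+1$. Summing over $t$ and using $\Psi_{T+1}\ge0$,
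$$\frac1T\sum_{t=1}^T\mathbb P(\Delta_t>A\varepsilon)\le\frac{400\cdot202}{A}\le\frac1{10}$$
for large $A$.

**Cost.** The expected number of estimator calls is at most
$$(1+A)Tn=(1+A)\Lambda\sigma^2/\varepsilon^2\le Cd\ell\tau^2/\varepsilon^2 .$$
Abort if the number exceeds $50$ times this bound, which has probability at most $1/50$. Each call uses one high-fidelity evaluation and $M(P+1)\le Cd\ell s^2/\tau^2$ low-fidelity evaluations. This gives the two leading terms.

The trust region and the frames need $\mathrm{poly}(d,\ell)$ evaluations of $F$, each using at most $Cd\ell B^2/\kappa^2$ high-fidelity evaluations. The pilots use $T(P+1)n_1$ evaluations of each model. Both contributions are covered by $N_0$, and all the arithmetic is polynomial.

The total failure probability is at most $1/10+3/50<1/4$. ∎

## Appendix D - Lower Bounds

Let $X=[-1,1]^d$, and let $\omega$ be uniform on $\{\pm1\}^d$. Every instance below has
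$$R(x)-R_\star=\frac{10\varepsilon}{d}\sum_i(1+\omega_ix_i).\tag{D.1}$$
Estimate $\omega_i$ by minus the sign of the $i$th coordinate of the output. An $\varepsilon$-optimal output makes at most $d/10$ errors. If the success probability is at least $0.7$, the expected number of errors is at most $0.4d$.

Let $\bar K$ be the divergence between the laws of the transcript under $\omega$ and under $\omega$ with coordinate $i$ flipped, averaged over $\omega$ and $i$. Assouad's lemma with Pinsker's inequality bounds the expected number of errors below by $\frac d2\big(1-\sqrt{\bar K/2}\big)$. Success probability $0.7$ therefore requires
$$\bar K\ge0.08.\tag{D.2}$$

### Proof of Theorem 5.2(a)

Let $\gamma=10\varepsilon/\tau\le1/2$. A sample consists of a uniform index $i$ and a sign $z$ with conditional mean $\gamma\omega_i$. Put $J_H=\tau zx_i$ and $J_L=0$. Both assumptions and (D.1) hold.

An evaluation reveals at most one pair $(i,z)$. The divergence between the two sign distributions is $\gamma\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2$. Thus $\bar K\le3\gamma^2N_H/d$, and (D.2) gives the claim. ∎

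### Proof of Theorem 5.2(b)

We may assume $dN_H+N_L\le Q:=d^2s^2/\varepsilon^2$.

**A Gaussian problem.** Let $\gamma=10\varepsilon/s$ and
$$Z=\frac{\gamma\omega}{\sqrt d}+g,\qquad g\sim N(0,I),\qquad J_H(x,\xi)=\frac s{\sqrt d}\langle Z,x\rangle .$$
Then (D.1) holds and $\operatorname{Var}J_H\le s^2$.

Suppose first that a low-fidelity evaluation reveals one linear measurement of its sample's $Z$. A high-fidelity evaluation amounts to $d$ such measurements. Orthogonalize each measurement against the earlier ones on the same sample.

Given the past, a measurement along a new unit direction $u$ has law $N(\gamma\langle\omega,u\rangle/\sqrt d,\,1)$. Flipping $\omega_i$ contributes divergence $2\gamma^2u_i^2/d$. Since $\sum_iu_i^2=1$, the chain rule gives
$$\bar K\le\frac{2\gamma^2(dN_H+N_L)}{d^2}.$$
With (D.2), this is the claimed bound.

It remains to realize this experiment by an admissible problem, up to an event of probability $1/50$.

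**Boundedness.** Replace $g$ by $0$ whenever its Euclidean norm exceeds $t_0=\sqrt d+\sqrt{2\log(100Q)}$. This preserves its mean and does not increase the variance of $J_H$.

By Gaussian concentration, the chance that any evaluated sample is affected is at most $1/100$. Assumption 2.1 now holds, because $2s(\gamma+t_0)\le B$.

**Uninformative low-fidelity gradients.** Divide $[-1,1]$ into $k=\lceil B/\tau\rceil$ equal cells. Give each sample independent thresholds $\vartheta_1,\dots,\vartheta_d$, uniform on $[1/4,3/4]$. Let $\psi(x)$ round $x_i$ to the left end of its cell if its relative position there is below $\vartheta_i$, and to the right end otherwise.

For small $w>0$, let $\psi_w$ be a smooth, coordinatewise monotone version of $\psi$. Choose it to differ from $\psi$ only where a relative position is within $w$ of its threshold. Set
$$J_L(x,\xi)=J_H(\psi_w(x),\xi)+\lambda\,x^\top x .$$
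For large $\lambda$, this is smooth and strongly convex for every sample. Since $x-\psi_w(x)\in(X-X)/k$, we have $V(x)\le(B/k)^2\le\tau^2$.

Compare the true run with one in which low-fidelity evaluations return the value $J_H(\psi(x),\xi)+\lambda x^\top x$ and the gradient $2\lambda x$. Each such answer can be simulated from one linear measurement. The two runs agree until a query falls within $w$ of a threshold.

Index the samples by order of first use, and fix all randomness except one threshold. The comparison run depends on that threshold only through at most $N_L$ binary comparisons. As the threshold varies, at most $2^{N_L}$ distinct positions are ever compared with it. The chance that one lies within $w$ of it is at most $4w\,2^{N_L}$.

There are at most $dQ$ thresholds. For small enough $w$, the runs therefore differ with probability at most $1/100$. The algorithm then succeeds in the Gaussian experiment with probability at least $0.73$, which completes the proof. ∎

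The same Gaussian argument, with $\tau$ in place of $s$ and $J_L=0$, shows that a method which discards high-fidelity subgradients needs $N_H\ge c\,d^2\tau^2/\varepsilon^2$.

### Proof of Theorem 5.5(a)

Let $J_L=0$. With probability $p=20\varepsilon/B$, let $J_H=\frac B2(1+\omega_ix_i)$ for a uniform index $i$. Otherwise let $J_H=0$.

Then (D.1) holds with $R_\star=0$. At $h$-optimal designs, $\operatorname{Var}J_H\le BR(x)\le Bh\le\tau^2$, so both assumptions hold.

In expectation, at most $pN_H$ coordinates of $\omega$ are revealed, and the others remain uniform. Hence $(d-pN_H)/2\le0.4d$, which gives $N_H\ge dB/(100\varepsilon)$. ∎

### Proof of Theorem 5.5(b)

Assume $N_L+1\le e^{d/16}$ and $N_H\le Q$. Take the truncated Gaussian $J_H$ above, and let
$$J_L=J_H\,\mathbf 1_{x\in E},\qquad E=\{x:\langle\omega,x\rangle\le-d/2\}.$$
By (D.1), $E$ is the set of $5\varepsilon$-optimal designs, and $V=0$ on it.

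Run the algorithm with every low-fidelity answer replaced by zero. List its low-fidelity query points and its output. This run agrees with the true one until it queries a point of $E$. So the list meets $E$ with probability at least $3/4$. After the truncation is removed, the probability is at least $0.7$.

The mutual information between $\omega$ and the list is at most $N_H\gamma^2/2$. If they were independent, Hoeffding's inequality would bound the probability of meeting $E$ by $(N_L+1)e^{-d/8}\le e^{-d/16}$. Data processing for this event gives
$$0.7\,d/16\le N_H\gamma^2/2+\log2 .$$
For $d\ge30$, this implies $N_H\ge d/(25\gamma^2)$. ∎

## Appendix E - Proof of Theorem 5.4

**The method.** Let $W(y,\xi)$ be $J_L(y,\xi)$ after centering and whitening, so that its covariance is an orthogonal projection. Let $\mathcal U$ be the ball of radius $B$ in $\mathbb R^{m+1}$.

For $u=(u_0,u')\in\mathcal U$, let $\Pi_u(y,\xi)$ be $u_0+\langle u',W(y,\xi)\rangle$ clipped to $[-B,B]$. Put $D_u=\Pi_u-\mathbb E\Pi_u$. Set
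$$\gamma=\frac{\min\{h,\varepsilon\}}{2B},\qquad \eta=\min\Big\{\frac{\varepsilon}{(\tau+\varepsilon)^2},\ \frac1{10B}\Big\},$$
$$\Gamma=(d+m+1)\log\frac1\gamma+2\log\frac1\delta,\qquad N=\Big\lceil\frac{\Gamma}{\eta\varepsilon}\Big\rceil .$$

Start with weight $w_1=1$ on $X\times\mathcal U$, equipped with the uniform probability measure. At step $t$, let $x_t$ be the $w_t$-weighted mean of $y$. Draw $\xi_t$, evaluate the high-fidelity model at $(x_t,\xi_t)$, and set
$$w_{t+1}(y,u)=w_t(y,u)\Big(1-\eta\big[J_H(x_t,\xi_t)+\langle\nabla J_H(x_t,\xi_t),y-x_t\rangle-D_u(y,\xi_t)\big]\Big).$$
Return $\hat x=\frac1N\sum_{t\le N}x_t$.

Write $Y_t=J_H(y,\xi_t)-D_u(y,\xi_t)$, so that $|Y_t|\le3B$. By convexity, the multiplier is at least $1-\eta Y_t\ge0.7$. The weights therefore stay positive. Let $Z_t$ be the integral of $w_t$.

**Upper bound on the total weight.** The subgradient term integrates to zero by the choice of $x_t$. The control variate has mean zero. Thus
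$$\mathbb E[Z_{t+1}/Z_t\mid\text{past}]=1-\eta R(x_t).$$
Apply Markov's inequality to the martingale $Z_{t+1}/\prod_{i\le t}(1-\eta R(x_i))$, and then use Jensen's inequality. With probability at least $1-\delta$,
$$\log Z_{N+1}\le\log(1/\delta)+N\log\big(1-\eta R(\hat x)\big).\tag{E.1}$$

**Lower bound on the total weight.** The optimal coefficients at $y$ are
$$u_\star(y)=\big(R(y),\ \mathbb E[J_H(y,\xi)W(y,\xi)]\big).$$
They lie in $\mathcal U$ by Bessel's inequality. Let $\nu$ be uniform on the pairs $(y,u)$ with
$$y\in x_\star+\gamma(X-x_\star),\qquad u\in(1-\gamma)u_\star(y)+\gamma\,\mathcal U .$$
This set has measure $\gamma^{d+m+1}$.

On this set, $R(y)\le R_\star+\min\{h,\varepsilon\}$, and $u$ is within Euclidean distance $\varepsilon$ of $u_\star(y)$. Clipping does not increase the prediction error. Hence $\mathbb EY_t=R(y)$ and $\operatorname{Var}Y_t\le(\tau+\varepsilon)^2$.

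Write
$$1-\eta Y_t=\big(1-\eta R(y)\big)(1-\zeta_t),\qquad \zeta_t=\frac{\eta\,(Y_t-R(y))}{1-\eta R(y)} .$$
Then $\mathbb E\zeta_t=0$ and $|\zeta_t|\le1/2$, so
$$\mathbb E\,\frac1{1-\zeta_t}\le1+2\,\mathbb E\zeta_t^2\le1+3\eta\varepsilon .$$
By Jensen's inequality and independence across $t$,
$$\mathbb E\exp\Big(-\sum_t\mathbb E_\nu\log(1-\zeta_t)\Big)\le e^{3N\eta\varepsilon}.$$

Restrict the integral $Z_{N+1}$ to the support of $\nu$, and apply Jensen's and Markov's inequalities. With probability at least $1-\delta$,
$$\log Z_{N+1}\ge-(d+m+1)\log\frac1\gamma+N\log\big(1-\eta(R_\star+\varepsilon)\big)-3N\eta\varepsilon-\log\frac1\delta.\tag{E.2}$$

**Comparison.** Together, (E.1) and (E.2) give
$$\log\big(1-\eta(R_\star+\varepsilon)\big)-\log\big(1-\eta R(\hat x)\big)\le3\eta\varepsilon+\Gamma/N\le4\eta\varepsilon .$$
If $R(\hat x)>R_\star+\varepsilon$, the left side is at least $\eta\big(R(\hat x)-R_\star-\varepsilon\big)/1.1$. Hence $R(\hat x)\le R_\star+6\varepsilon$. Running the method with $\varepsilon/6$ proves the theorem. ∎
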